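# On the choice of lower-level constraints in an augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the limit points of the safeguarded augmented Lagrangian method depend on which constraints are kept in the subproblems. Suppose that all constraints are analytic and that those we may keep have linearly independent active gradients, as for boxes and manifolds. We show that if the Lower-CCP condition of Andreani, Haeser, da Rosa and Santos holds at a feasible point for one choice, then their KKT guarantee holds there for every choice, including full penalization. When active inequalities are kept, this requires tolerances $\varepsilon_k=o(\rho_k^{-1/2})$, where $\rho_k$ is the penalty parameter, and this rate is sharp.

Without Lower-CCP, the dependence on the choice is arbitrary. For every family $\mathcal F$ of subsets of $m$ bound constraints, we construct a quadratically constrained problem that satisfies Abadie's condition at all feasible points and has the following behavior. If the set of kept bounds belongs to $\mathcal F$, every run converges to the global minimizer. Otherwise, some run made of exact local minimizers of the subproblems converges to the global maximizer, which is not a KKT point. Deciding whether a convergent choice exists is $\Sigma_2^p$-hard.

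**Key words:** Augmented Lagrangian methods, lower-level constraints, constraint qualifications, global convergence, computational complexity.

**AMS subject classifications:** 90C30, 65K05, 90C60.

## 1 Introduction

An augmented Lagrangian method with lower-level constraints [1, 9] starts from a *split* of the constraints: some are enforced in every subproblem and the others are penalized. ALGENCAN enforces the bounds, and Riemannian variants enforce the equations of a manifold [2]. Any subset of these constraints could be enforced instead, so it is natural to ask how the split affects the points to which the method can converge.

For the fully penalized method the theory is sharp. The weakest constraint qualification giving Karush/Kuhn-Tucker (KKT) limit points is studied in [5]. For constraints with locally Lipschitz derivatives, the error bound is the weakest one giving bounded multipliers [6]; see [10] for boundedness results with composite objectives.

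For constrained subproblems, conditions that only involve points of the lower-level set were introduced in [2, 3]. Andreani, Haeser, da Rosa and Santos [4] extended them to arbitrary lower-level sets. Their condition Lower-CCP, which relaxes the cone-continuity property of [7] and is implied by their Lower-CRSC, ensures that a feasible limit point is a KKT point. Both conditions become weaker when more constraints are kept, and [4] gives examples with degenerate lower-level sets in which full penalization has no comparable guarantee. This suggests two possible improvements: a theorem saying that keeping bounds is never worse than penalizing them, and a condition of the same kind that characterizes convergence.

We show that neither improvement is possible. We also show that, for analytic problems with boxes or manifolds and sufficiently accurate subproblems, Lower-CCP only holds where the split does not matter for the KKT property.

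* **Under Lower-CCP all splits work** (Theorem 3.1 and Corollary 3.1). Assume that the constraints are analytic and that those we may keep have linearly independent active gradients. Then Lower-CCP for one split gives the KKT guarantee for every split, provided that $\rho_k\varepsilon_k^2\to0$ when active inequalities are kept. The statement fails for $C^\infty$ constraints, and it fails for $\varepsilon_k=\gamma\rho_k^{-1/2}$ with any $\gamma>0$.
* **Without Lower-CCP every pattern occurs** (Theorem 4.1, our main result). Every family of subsets of $m$ bounds is the family of convergent splits of some problem with a linear objective, quadratic constraints and Abadie's condition at all feasible points. For instance, keeping all the bounds may be the only one of the $2^m$ splits that can fail, or the only one that cannot. The same holds with linear equations in place of bounds.

Consequently, no condition that is preserved by enlarging the set of kept constraints characterizes convergence (Corollary 5.1), and deciding whether some split converges is $\Sigma_2^p$-hard (Corollary 5.2). The results cited above treat one split at a time, and we know of no earlier result that determines which families of convergent splits can occur.

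Two ideas are borrowed. Andreani, Martínez and Svaiter [8] used a Łojasiewicz-type inequality to show that products of multipliers and constraint values vanish in the limit. Section 3 uses a coordinatewise version of this argument. Section 4 uses the standard encoding of binary variables by quadratic functions, as in [12].

Section 2 recalls the algorithm and the result of [4]. Section 3 compares splits under Lower-CCP, and Section 4 contains the main construction. Its consequences are discussed in Section 5, and Section 6 concludes.

**Notations.** We write $a_+:=\max\{a,0\}$ and $[m]:=\{1,\dots,m\}$. For a vector, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm. The letter $C$ and the symbol $O(\cdot)$ refer to constants that do not depend on the iteration.

## 2 Preliminaries

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad c_j(x)=0\ (j\in\mathcal E),\qquad c_j(x)\le0\ (j\in\mathcal I), \tag{NLP}$$

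with finitely many continuously differentiable functions on $\mathbb R^n$. The *violation* of constraint $j$ is $\hat c_j:=c_j$ for $j\in\mathcal E$ and $\hat c_j:=(c_j)_+$ for $j\in\mathcal I$. We set $r(x):=\|\hat c(x)\|$. Equality constraints always count as active.

A split is described by the set $S$ of constraints that are kept, and $\Omega_S$ is the set of points satisfying them. Given $\rho>0$ and safeguarded multipliers $\bar\pi$, the subproblem is to minimize over $\Omega_S$ the function

$$L_\rho(x;\bar\pi):=f(x)+\frac\rho2\sum_{j\in\mathcal E\setminus S}\Big(c_j(x)+\frac{\bar\pi_j}\rho\Big)^2+\frac\rho2\sum_{j\in\mathcal I\setminus S}\Big(c_j(x)+\frac{\bar\pi_j}\rho\Big)_+^2 .$$

In this notation, [4, Algorithm 1] reads as follows.

**Algorithm 1: Safeguarded augmented Lagrangian method with split $S$**

**Step 0.** Fix positive sequences $\rho_k\to\infty$ and $\varepsilon_k\to0$, and a compact set containing all safeguarded multipliers. Choose $\bar\pi^1$ in this set and let $k:=1$.

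**Step 1.** Find $x^k\in\Omega_S$ and numbers $\pi_j^k$, $j\in S$, nonnegative for $j\in\mathcal I$, such that

$$\Big\|\nabla L_{\rho_k}(x^k;\bar\pi^k)+\sum_{j\in S}\pi_j^k\nabla c_j(x^k)\Big\|\le\varepsilon_k,\qquad \big\|(\min\{-c_j(x^k),\pi_j^k\})_{j\in\mathcal I\cap S}\big\|\le\varepsilon_k .$$

**Step 2.** Put $\pi_j^k:=\bar\pi_j^k+\rho_kc_j(x^k)$ for $j\in\mathcal E\setminus S$ and $\pi_j^k:=(\bar\pi_j^k+\rho_kc_j(x^k))_+$ for $j\in\mathcal I\setminus S$. Choose $\bar\pi^{k+1}$ in the compact set, increase $k$ and return to Step 1.

We call an infinite sequence generated in this way a *run*. Every run satisfies

$$\Big\|\nabla f(x^k)+\sum_j\pi_j^k\nabla c_j(x^k)\Big\|\le\varepsilon_k,\qquad \pi_j^k=\rho_k\hat c_j(x^k)+O(1)\quad(j\notin S). \tag{1}$$

Hence, with $\Phi:=\frac12\sum_{j\notin S}\hat c_j^{\,2}$, every convergent subsequence satisfies

$$\rho_k\nabla\Phi(x^k)+\sum_{j\in S}\pi_j^k\nabla c_j(x^k)=O(1). \tag{2}$$

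If an inequality is strict at the limit, its multiplier tends to zero. If it is also penalized, its multiplier is eventually zero.

For a feasible point $\bar x$, let $\mathcal K(x,\bar x)$ be the cone of all sums $\sum\pi_j\nabla c_j(x)$ over the constraints active at $\bar x$, with $\pi_j\ge0$ for $j\in\mathcal I$. Thus $\bar x$ is a KKT point when $-\nabla f(\bar x)\in\mathcal K(\bar x,\bar x)$.

**Definition 2.1** ([4, Definition 3.2])**.** *A feasible point $\bar x$ satisfies* Lower-CCP *for the split $S$ if $x^k\in\Omega_S$, $x^k\to\bar x$, $w^k\in\mathcal K(x^k,\bar x)$ and $w^k\to w$ imply $w\in\mathcal K(\bar x,\bar x)$.*

**Theorem 2.1** ([4, Theorem 3.3])**.** *If a feasible limit point of a run with split $S$ satisfies Lower-CCP for $S$, then it is a KKT point.*

**Remark 1.** The cone $\mathcal K(x,\bar x)$ does not depend on the split. Therefore Lower-CCP for $S$ implies Lower-CCP for every $T\supseteq S$. The same holds for Lower-CRSC, which asks that a family of gradients not depending on the split have constant rank on $\Omega_S$ near $\bar x$.

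A set $T$ of constraints satisfies the *error bound* at $\bar x$ if $\operatorname{dist}(x,\Omega_T)\le C\|(\hat c_j(x))_{j\in T}\|$ near $\bar x$. It is classical that this holds when the active constraints of $T$ have linearly independent gradients at $\bar x$. *Abadie's condition* means that the tangent cone of the feasible set equals its linearized cone.

## 3 Comparing splits under Lower-CCP

We need the following inequality. It is the real form of a classical fact in singularity theory [14], and we include its short proof.

**Lemma 3.1.** *If $F$ is analytic near $0\in\mathbb R^n$ and $F(0)=0$, then $|F(x)|\le C\sum_i|x_i\,\partial_iF(x)|$ near $0$.*

*Proof.* Otherwise $(0,0)$ lies in the closure of the semianalytic set

$$\Big\{(x,a)\ \Big|\ \sum_i(x_i\partial_iF(x))^2<aF(x)^2\Big\}.$$

By the curve selection lemma [11], there is an analytic arc $(x(\tau),a(\tau))$ that starts at $(0,0)$ and lies in this set for small $\tau>0$. The function $\phi(\tau):=F(x(\tau))$ is not identically zero, so $\tau\phi'(\tau)/\phi(\tau)$ tends to its order of vanishing, which is at least $1$.

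Each $x_i$ is analytic, so $|\tau x_i'(\tau)|\le C|x_i(\tau)|$. Hence

$$|\tau\phi'(\tau)|\le C\sum_i|x_i(\tau)\,\partial_iF(x(\tau))|=o(|\phi(\tau)|),$$

a contradiction. □

**Theorem 3.1.** *Let the constraints be analytic near a feasible point $\bar x$, and let $S\subseteq T$. Assume that:*

1. *$\bar x$ satisfies Lower-CCP for $T$;*
2. *$T$ satisfies the error bound at $\bar x$;*
3. *the active constraints of $S$ have linearly independent gradients at $\bar x$.*

*Let $\bar x$ be a limit point of a run with split $S$. If $S$ contains an inequality active at $\bar x$, assume also that $\rho_k\varepsilon_k^2\to0$. Then $\bar x$ is a KKT point.*

*Proof.* Pass to a subsequence converging to $\bar x$. After a local analytic change of variables, we may assume that $\bar x=0$ and that the active constraints of $S$ are $x_i=0$ for $i\in I_0$ and $-x_i\le0$ for $i\in I_+$. This preserves the hypotheses and the conclusion, and multiplies the stationarity residual in (1) by a bounded factor.

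Put $r_k:=r(x^k)$. Then $r_k\to0$, $\Phi(x^k)=r_k^2/2$ and $\nabla\Phi(x^k)=O(r_k)$. At each point near $0$, the value and gradient of $\Phi$ agree with those of one of the finitely many analytic functions $\frac12\sum_{j\in J}c_j^2$, where $J$ is a set of active constraints. Lemma 3.1 therefore gives

$$\rho_kr_k^2\le C\sum_i|x_i^k|\,|\rho_k\partial_i\Phi(x^k)| .$$

We estimate the terms of this sum.

* For $i\in I_0$ the term is zero.
* For $i\notin I_0\cup I_+$ it tends to zero, by (2).
* For $i\in I_+$, either the multiplier of $-x_i\le0$ is at most $\varepsilon_k$, or $0\le x_i^k\le\varepsilon_k$. In the first case the term is $O(|x_i^k|)$ by (2). In the second it is $O(\varepsilon_k\rho_kr_k)$.

Thus

$$\rho_kr_k^2\le o(1)+C(\sqrt{\rho_k}\,\varepsilon_k)(\sqrt{\rho_k}\,r_k),$$

where the last term is absent if $I_+=\emptyset$. In either case $\rho_kr_k^2\to0$.

By (1), (2) and assumption 3, all multipliers are $O(1+\rho_kr_k)$. By assumption 2, there are $\hat x^k\in\Omega_T$ with $\|\hat x^k-x^k\|=O(r_k)$. The gradients of the constraints are locally Lipschitz, so

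$$\sum_{j\text{ active}}\pi_j^k\big(\nabla c_j(\hat x^k)-\nabla c_j(x^k)\big)=O(r_k+\rho_kr_k^2)\to0 .$$

By (1), the vectors $\sum_{j\text{ active}}\pi_j^k\nabla c_j(\hat x^k)\in\mathcal K(\hat x^k,0)$ converge to $-\nabla f(0)$. Assumption 1 completes the proof. □

For $S=\emptyset$, neither assumption 3 nor the tolerance condition is a restriction. So, for analytic constraints and a lower-level set with the error bound, the fully penalized method already has the guarantee of Theorem 2.1.

**Corollary 3.1.** *Let the constraints be analytic near a feasible point $\bar x$, and let $T$ be a set of constraints whose active gradients at $\bar x$ are linearly independent. If Lower-CCP holds at $\bar x$ for one subset of $T$, then the conclusion of Theorem 3.1, under its tolerance condition, holds for every $S\subseteq T$.*

*Proof.* Assumption 1 follows from Remark 1. Assumptions 2 and 3 follow from linear independence. □

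The next examples show the limits of Theorem 3.1. In all of them the safeguarded multipliers are zero.

**Example 1** (The tolerance is sharp)**.** In the variables $(t,y_1,y_2)$, let $T$ consist of $-y_1\le0$ and $y_2=0$, and add the constraint $y_1+(1+t)y_2\le0$. On $\Omega_T$ we have $\mathcal K(x,0)=\{0\}\times\mathbb R^2$, so Lower-CCP holds at $0$.

Keep only the bound. Given $\gamma>0$, take $f:=\gamma^2t/4$, $\varepsilon_k:=\gamma\rho_k^{-1/2}$ and $x^k:=(0,\varepsilon_k,-\varepsilon_k/2)$. Then

$$\nabla L_{\rho_k}(x^k;0)=\big(\gamma^2/4-\rho_k\varepsilon_k^2/4,\ \rho_k\varepsilon_k/2,\ 0\big)=(0,\rho_k\varepsilon_k/2,0).$$

Step 1 holds with the multiplier $\rho_k\varepsilon_k/2$ for the bound. The limit $0$ is not a KKT point.

**Example 2** (Analytic cannot be replaced by $C^\infty$)**.** Let $\varphi(z):=\int_0^ze^{-1/u}\sin^2(1/u)\,du$ for $z>0$ and $\varphi(z):=0$ otherwise. In the variables $(t,y,z)$, let $T$ consist of $y=0$, and add

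$$z-t^2\le0,\qquad G:=\varphi(z)\,(1+(1+t)y)\le0 .$$

On $\Omega_T$, every $w\in\mathcal K(x,0)$ satisfies $w_3\ge0$ and $|w_1|\le2|t|w_3$. Since $\mathcal K(0,0)=\{0\}\times\mathbb R\times\mathbb R_+$, Lower-CCP holds at $0$.

Take $f:=t$ and penalize everything. Choose $z_k\downarrow0$ with $\varphi'(z_k)=0$, and set

$$t_k:=2\sqrt{z_k},\qquad a_k:=\varphi(z_k)>0,\qquad y_k:=-\frac{a_k^2(1+t_k)}{1+a_k^2(1+t_k)^2}.$$

At $x^k:=(t_k,y_k,z_k)$ we have $G(x^k)>0$ and $\nabla\Phi(x^k)=(G(x^k)a_ky_k,0,0)$. Hence $x^k$ is exactly stationary for $\rho_k:=-1/(G(x^k)a_ky_k)\to\infty$. The limit $0$ is not a KKT point.

**Example 3** (The error bound cannot be dropped)**.** As in [4, Section 5.1], let $T$ consist of $x^2=0$ and let $f:=x$. Lower-CCP holds trivially. The fully penalized iterates $x^k=-(2\rho_k)^{-1/3}$ converge to the non-KKT point $0$.

## 4 Every family of convergent splits occurs

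From now on the constraints that may be kept are $m$ bounds $y_i\ge0$, and we identify a split with a subset of $[m]$.

**Theorem 4.1.** *Let $m\ge1$ and let $\mathcal F$ be any family of subsets of $[m]$. There is a problem with a linear objective and constraints of degree at most two, including the bounds $y_1,\dots,y_m\ge0$, with the following properties.*

1. *Abadie's condition holds at every feasible point. There is a unique global minimizer $x^*$. The origin is the unique global maximizer and is not a KKT point.*
2. *If $S\in\mathcal F$, then runs with split $S$ exist and all of them converge to $x^*$. Moreover, if the objective is replaced by any $C^1$ function, every limit point of every run is feasible and is a KKT point.*
3. *If $S\notin\mathcal F$, then for all sequences $\{\rho_k\}$, $\{\varepsilon_k\}$ and every safeguarding rule allowed by Algorithm 1, there is a run with split $S$ that converges to the origin and in which each $x^k$ is a local minimizer of its subproblem.*

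*The same statement holds with the equations $y_i=0$ in place of the bounds.*

The idea is that penalizing a bound, instead of keeping it, halves the effective weight of another constraint in the penalty. We arrange that each of the $2^m$ resulting penalties approaches the feasible set along its own valleys. One redundant constraint then places a barrier across the valleys of the splits that should fail. The whole picture is scaled by $t^2$, so that iterates caught behind the barrier reduce their infeasibility by sending $t$ to zero, against the objective $-t$.

### 4.1 The construction

Let $N\ge m$, let $A$ be an integer matrix with $N$ columns, and let $d$ be an integer vector.

**Definition 4.1.** *A split $S\subseteq[m]$ is* blocked *if there is $\xi\in\{0,1\}^N$ with $A\xi=d$ and $S=\{i\in[m]\mid\xi_i=0\}$.*

The variables of the problem are $x=(t,s,p,y)$, where $t,s\in\mathbb R$, $y\in\mathbb R^m$, and

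$$p=(b,z),\qquad b\in\mathbb R,\qquad z=(\sigma,\xi)\in\mathbb R^m\times\mathbb R^N .$$

For $i\in[m]$ and $j\in[N]$, define the quadratic forms

$$P_i:=\sigma_i^2+4b\sigma_i+16b^2,\qquad Q_i:=b(\sigma_i-64b),\qquad W_j:=\xi_j(b-\xi_j),$$

$$R:=\frac{b^2}8-\sum_{i=1}^m(\sigma_i-\xi_i)^2-\sum_{j=1}^NW_j-\|A\xi-bd\|^2 .$$

Note that $P_i=\frac34\sigma_i^2+(\sigma_i/2+4b)^2$ is positive definite in $(b,\sigma_i)$.

Let $\Lambda$ be the least integer that is at least $m+N+1$ and at least twice the sum of the absolute values of the coefficients of $R$. Then

$$|R(p)|\le\Lambda|p|^2,\qquad\sum_l|\partial_lR(p)|\le\Lambda|p| . \tag{3}$$

Set

$$\delta:=\frac1{64\Lambda},\qquad\theta:=\delta^{12},\qquad D(s,p):=\delta^3R(p)-\theta^{-2}(b-s)^2 .$$

The problem is to minimize $-t$ subject to the following constraints, for all $i\in[m]$, $j\in[N]$ and all coordinates $p_l$ of $p$:

$$t^2-t\le0,\qquad s-t^2=0,\qquad\pm p_l-9t^2\le0, \tag{4a}$$

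$$P_i+y_i\le0,\qquad Q_i=0,\qquad W_j=0,\qquad\theta sp_l=0,\qquad D\le0, \tag{4b}$$

$$-y_i\le0. \tag{4c}$$

**Lemma 4.1.** *The feasible set of (4) is the arc $\{(t,t^2,0,0)\mid0\le t\le1\}$. Let $w(t):=(1,2t,0,0)$. The linearized cone is $\mathbb R_+w(0)$ at $t=0$, $\mathbb Rw(t)$ at $0<t<1$, and $-\mathbb R_+w(1)$ at $t=1$. Moreover, for all $x$,*

$$|y|\le r(x),\qquad\|x\|\le C(1+r(x)). \tag{5}$$

*Proof.* The constraints $P_i+y_i\le0\le y_i$ force $b=0$, $\sigma=0$ and $y=0$. Then $W_j=0$ forces $\xi=0$. Since $D(s,0)\le0$, the feasible set is the stated arc.

In a linearized feasible direction, the $y$-component vanishes because $\nabla P_i(0)=0$. The $p$-component vanishes because of $\pm p_l-9t^2\le0$ if $t=0$, and because of $\theta sp_l=0$ if $t>0$. The first two constraints in (4a) then confine the direction to the stated cone. That cone is the tangent cone, so equality holds.

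Finally, (5) follows from $P_i\ge0$, $t^2\le2(t^2-t)+1\le2r+1$, $|s|\le t^2+r$ and $|p|\le9t^2+r$. □

This proves item 1 of Theorem 4.1 for problem (4), with $x^*=(1,1,0,0)$. By (5), every subproblem with the objective $-t$ is coercive. It therefore has a global minimizer, which satisfies Step 1 because the kept constraints are linear. So runs exist for every split.

We next locate the valleys. Call $\omega\in\mathbb R^m$ *admissible* for $S$ if $\omega_i\ge1$ for $i\in S$ and $\omega_i=\frac12$ for $i\notin S$. Values larger than $1$ will account for the inexact complementarity in Step 1. Define

$$e_\omega(p):=\frac12\sum_i(\omega_iP_i^2+Q_i^2)+\frac12\sum_jW_j^2 .$$

Its derivatives with respect to $z$ are

$$\partial_{\sigma_i}e_\omega=\omega_iP_i(2\sigma_i+4b)+b^2(\sigma_i-64b),\qquad\partial_{\xi_j}e_\omega=\xi_j(\xi_j-b)(2\xi_j-b). \tag{6}$$

At $b=1$ the first one equals $\chi_{\omega_i}(\sigma_i)$, where $\chi_\nu(u):=\nu(u^2+4u+16)(2u+4)+u-64$. For $\nu\ge0$,

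$$\chi_\nu'\ge1,\qquad\chi_{1/2}(1)=0,\qquad\chi_\nu(0)=64(\nu-1). \tag{7}$$

**Lemma 4.2.** *Let $\omega$ be admissible for $S$.*

1. *If $|z_l|>8|b|$, then $z_l\,\partial_{z_l}e_\omega(p)\ge z_l^4/4$.*
2. *If $S$ is not blocked, $0<|p|\le8|b|$ and $|\nabla_ze_\omega(p)|\le\delta^3|b|^3$, then $R(p)\le0$.*

*Proof.* For item 1 we use (6). If $z_l=\xi_j$, the product is at least $\frac78\cdot\frac{15}8\,\xi_j^4$. If $z_l=\sigma_i$, it is at least $(\frac12\cdot\frac34\cdot\frac32-\frac18)\sigma_i^4=\frac7{16}\sigma_i^4$.

For item 2, divide $p$ by $b$, so that $b=1$. By (6), each $\xi_j$ is within $\delta$ of some $\hat\xi_j\in\{0,\frac12,1\}$. By (7), $|\sigma_i-1|\le\delta$ for $i\notin S$, and $\sigma_i\le\delta$ for $i\in S$. Put $\hat\sigma_i:=1$ in the first case and $\hat\sigma_i:=\min\{\sigma_i,0\}$ in the second. Then $\hat z:=(\hat\sigma,\hat\xi)$ satisfies $|z-\hat z|\le\delta$ and $|\hat z|\le8$.

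At $(1,\hat z)$, all the terms subtracted in the definition of $R$ are nonnegative. If some $\hat\xi_j=\frac12$, then $W_j=\frac14$. Otherwise $\hat\xi$ is binary and, since $S$ is not blocked, either $\|A\hat\xi-d\|\ge1$ or $|\hat\sigma_i-\hat\xi_i|\ge1$ for some $i$. In every case $R(1,\hat z)\le-\frac18$. By (3), $R(1,z)\le-\frac18+8\Lambda\delta=0$. □

### 4.2 Splits that are not blocked

**Proposition 4.1.** *Suppose that $S$ is not blocked. For the constraints (4) and any $C^1$ objective $f$, every limit point of a run with split $S$ is feasible and is a KKT point. If $f=-t$, every run converges to $x^*$.*

*Proof.* We omit the index $k$.

*Feasibility.* Consider any subsequence on which $\nabla f(x)$ is bounded, and let $V(x):=(t,2s,2p,4y)$. For $c=t^2-t$ we have $\langle\nabla c,V\rangle=c+t^2\ge c$. Every other constraint in (4) satisfies $\langle\nabla c,V\rangle=2c$ or $\langle\nabla c,V\rangle=4c$. The formulas of Step 2 give $\pi_jc_j\ge\rho\hat c_j^{\,2}-C(1+|\hat c_j|)$ for every penalized constraint. Hence

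$$\sum_{j\text{ penalized}}\pi_j\langle\nabla c_j,V\rangle\ge\rho r^2-C(1+r).$$

Let $\mu_i$ be the multiplier of a kept bound. The $y_i$-component of (1) gives $\mu_i\le\rho r+C$. Since $\min\{\mu_i,y_i\}\le\varepsilon$ and $y_i\le r$, we get $\mu_iy_i\le\varepsilon(\rho r+r+C)$. Taking the inner product of the vector in (1) with $V$ and using (5), we obtain

$$\rho r^2\le C(1+r)+C\varepsilon\rho r .$$

So $r\to0$, and the subsequence is bounded by (5). In particular, all limit points are feasible, and for $f=-t$ the whole run is bounded.

*The stationarity relations.* Pass to a subsequence converging to $\bar x=(\bar t,\bar t^2,0,0)$. For $i\notin S$, the $y_i$-component of (2) is

$$\rho\,[(P_i+y_i)_+-(-y_i)_+]=O(1).$$

The bracket is a continuous piecewise linear function of $y_i$, with slopes at least $1$, that vanishes at $-P_i/2$. Thus $y_i=-P_i/2+O(1/\rho)$, and $\rho(P_i+y_i)_+=\rho P_i/2+O(1)$.

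For $i\in S$ we have $y_i\ge0$, so $(P_i+y_i)_+\nabla P_i=\omega_iP_i\nabla P_i$ for some $\omega_i\ge1$. This also holds when $P_i=0$, because then $\nabla P_i=0$.

The $p$- and $s$-components of (2) therefore read

$$\rho\,[\nabla e_\omega(p)+\theta^2s^2p+B+D_+\nabla_pD]=O(1), \tag{8}$$

$$\rho\,[s-t^2+\theta^2s\|p\|^2+D_+\partial_sD]=O(1). \tag{9}$$

Here $\omega$ depends on $k$ and is admissible for $S$, and $B_l:=\operatorname{sign}(p_l)(|p_l|-9t^2)_+$.

*The barrier contributes a bounded term.* We claim that

$$\rho D_+\nabla D=O(1). \tag{10}$$

Whenever $D>0$, we have $R(p)>0$ and, by (3), $|b-s|\le\theta|p|$. In that case $|s|\le2|p|$ and $D_+\nabla D=O(|p|^3)$. So, if (10) fails, there is a subsequence with $D>0$ and $\rho|p|^3\to\infty$. Along it, (9) gives $s-t^2=O(|p|^3)$. For each coordinate $p_l$ belonging to $z$, (8) and (3) give, for large $k$,

$$|\partial_{p_l}e_\omega(p)+B_l|\le(4\theta^2+\delta^6\Lambda^2+o(1))|p|^3\le\frac{\delta^4}{512}|p|^3, \tag{11}$$

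where we used $\delta^6\Lambda^2=\delta^4/4096$.

Suppose that $|p|>8|b|$, and choose $l$ with $|p_l|=|p|$. This coordinate belongs to $z$. Since $p_lB_l\ge0$, item 1 of Lemma 4.2 shows that the left side of (11) is at least $|p|^3/4$, which is impossible. Hence $|p|\le8|b|$. As $p\to0$, it follows that

$$t^2\ge|s|-o(|p|)\ge\Big(\frac18-\theta-o(1)\Big)|p|\ge\frac{|p|}9 .$$

So $B=0$, and (11) gives $|\nabla_ze_\omega(p)|\le\delta^4|b|^3$. Item 2 of Lemma 4.2 now yields $R(p)\le0$, contradicting $D>0$. This proves (10).

*The KKT conditions.* The forms $P_i$ and $W_j$ have no common zero other than $p=0$. Hence $\langle\nabla e_\omega(p),p\rangle=4e_\omega(p)\ge\kappa|p|^4$, with $\kappa>0$ independent of the admissible $\omega$. Also $\langle B,p\rangle\ge|B||p|$. Taking the inner product of (8) with $p$ and using (10), we get

$$\rho\,(|p|^3+s^2|p|+|B|)=O(1),\qquad\text{and hence}\qquad\rho|s||p|^2=O(1). \tag{12}$$

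These estimates are trivial when $p=0$.

Let $u_0$, $u_l^\pm$, $v_l$ and $u_D$ be the multipliers of $t^2-t$, $\pm p_l-9t^2$, $\theta sp_l$ and $D$. The gradients of all other constraints are orthogonal to $w(t)$. Thus (1) gives

$$\langle\nabla f(x),w(t)\rangle+u_0(2t-1)+2t\Big[-9\sum_l(u_l^++u_l^-)+\theta\sum_lv_lp_l+u_D\,\partial_sD\Big]\to0 .$$

If $\bar t=0$, the bracket is bounded by (1), (10) and (12). If $\bar t>0$, then $u_l^\pm$ and $u_D$ are eventually zero, and $v_l$ is bounded by (1) and (12), so the bracket tends to zero. In both cases

$$\langle\nabla f(x),w(t)\rangle+u_0(2t-1)\to0 .$$

We have $u_0\ge0$, and $u_0=0$ eventually if $0<\bar t<1$. By Lemma 4.1, $\nabla f(\bar x)$ has a nonnegative inner product with every vector of the linearized cone. By Farkas' lemma, $\bar x$ is a KKT point.

For $f=-t$ the only KKT point is $x^*$, and the run is bounded. Hence it converges to $x^*$. □

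### 4.3 Blocked splits

**Proposition 4.2.** *Suppose that $S$ is blocked and $f=-t$. For all sufficiently large $\rho$, uniformly for $\bar\pi$ in a compact set, $L_\rho(\cdot;\bar\pi)$ has a local minimizer on $\Omega_S$ of norm $O(\rho^{-1/7})$.*

*Proof.* Let $\xi^*$ be as in Definition 4.1. Put $\sigma_i^*:=\xi_i^*$ and $z^*:=(\sigma^*,\xi^*)$, so that $R(1,z^*)=\frac18$. Let $\omega_i:=1$ for $i\in S$ and $\omega_i:=\frac12$ otherwise, and let $Y:=\{y\mid y_i\ge0\text{ for }i\in S\}$.

Let $\Psi(s,p,y)$ be half the sum of the squared violations of (4b) and of the penalized bounds. For $b\ne0$, the function $\Psi(1,p,\cdot)$ has a unique minimizer on $Y$, given by $y_i=0$ for $i\in S$ and $y_i=-P_i/2$ for $i\notin S$. The minimum is

$$\psi(p):=e_\omega(p)+\tfrac12\theta^2\|p\|^2+\tfrac12D(1,p)_+^2 .$$

*A trap at $s=1$.* Consider the compact set

$$\mathcal C:=\{\beta(1,z)\mid1\le\beta\le2,\ |z-z^*|\le\delta\},$$

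and let $e^*:=e_\omega(1,z^*)$. Direct evaluation gives $1\le e^*\le2176m\le\delta^{-2}$. By (7) and the form of $W_j$,

$$e_\omega(1,z)\ge e^*+\tfrac18|z-z^*|^2\qquad\text{for }|z-z^*|\le\delta .$$

Since $e_\omega$ is homogeneous of degree four, we have the following bounds on the boundary of $\mathcal C$.

* If $\beta=2$, then $\psi\ge16e^*$.
* If $|z-z^*|=\delta$, then $\psi\ge e^*+\delta^2/8$.
* If $\beta=1$, then $R(1,z)\ge\frac18-2\Lambda\delta\ge\frac1{16}$. Hence $D\ge\delta^3/16$ and $\psi\ge e^*+\delta^6/512$.

At the interior point $(1+\theta)(1,z^*)$ we have $D=\delta^3(1+\theta)^2/8-1<0$, and therefore

$$\psi\le(1+15\theta)e^*+2\theta^2\Lambda\le e^*+16\delta^{10}<e^*+\delta^6/512 .$$

So $\alpha:=\min_{\mathcal C}\psi$ is positive and is attained only at interior points of $\mathcal C$. On $\mathcal C$ we have $P_i<100$, so the minimizing $y$ satisfies $|y|<50$.

*Rescaling.* Let $\tau:=\rho^{-1/7}$ and $a_0:=(8\alpha)^{-1/7}$. Use the change of variables

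$$t=\tau a,\qquad s=\tau^2a^2+\tau^4h,\qquad p=\tau^2a^2\tilde p,\qquad y=\tau^4a^4\tilde y .$$

It maps $\{a>0,\ \tilde y\in Y\}$ homeomorphically onto $\Omega_S\cap\{t>0\}$. Restrict $(a,h,\tilde p,\tilde y)$ to the compact set

$$Z:=[a_0/2,2a_0]\times[-1,1]\times\mathcal C\times\{\tilde y\in Y\mid|\tilde y|\le50\}.$$

The shifts $\bar\pi_j/\rho$ are $O(\tau^7)$. On $Z$ we have $|p|\le3t^2$. Hence, for small $\tau$, the constraints $t^2-t\le0$ and $\pm p_l-9t^2\le0$ contribute nothing to $L_\rho$. Moreover, $s-t^2=\tau^4h$, and each constraint $c$ in (4b) and (4c) takes the value

$$\tau^4a^4\,[\,c(1,\tilde p,\tilde y)+O(\tau^2)\,].$$

Since $\rho\tau^8=\tau$, we conclude that

$$\tau^{-1}L_\rho\ \longrightarrow\ -a+\tfrac12h^2+a^8\,\Psi(1,\tilde p,\tilde y)\qquad(\rho\to\infty),$$

uniformly on $Z$ and uniformly in $\bar\pi$.

Every minimizer of the limit on $Z$ has $\Psi=\alpha$, $h=0$ and $a=a_0$. It therefore lies in the interior of $Z$ relative to $\{\tilde y\in Y\}$. The relative boundary of $Z$ is compact, so the same is true of the minimizers of $L_\rho$ on $Z$ for large $\rho$. These are local minimizers on $\Omega_S$, and their norm is $O(\tau)$. □

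*Proof of Theorem 4.1.* Encode $S$ by the binary vector whose zero set is $S$. Take a circuit of NAND gates that outputs $1$ exactly on the encodings of the sets outside $\mathcal F$. For binary $u,v,g$, we have $g=\mathrm{NAND}(u,v)$ if and only if

$$u+v+2g=2+h\quad\text{for some }h\in\{0,1\}. \tag{13}$$

Let $A\xi=d$ consist of these equations, one for each gate, and of the equation that sets the output to $1$. List the inputs as the first $m$ variables. Then $S$ is blocked if and only if $S\notin\mathcal F$.

Item 1 and the existence of runs were proved after Lemma 4.1. The rest of item 2 is Proposition 4.1. For item 3, use the local minimizers of Proposition 4.2 whenever $\rho_k$ is large enough, and global minimizers in the finitely many other iterations. These points satisfy Step 1 with zero residual because the kept constraints are linear.

Now replace (4c) by $y_i=0$. Lemma 4.1 is unchanged. In Proposition 4.1, the products $\mu_iy_i$ vanish and $\omega_i=1$ for $i\in S$. For $i\notin S$, the bracket in the $y_i$-equation becomes $(P_i+y_i)_++y_i$, which again has slopes at least $1$ and vanishes at $-P_i/2$. In Proposition 4.2 we take $Y:=\{y\mid y_i=0\text{ for }i\in S\}$, and the minimizing $y$ and the function $\psi$ are the same. The rest of both proofs applies without change. □

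## 5 Consequences and further discussion of the algorithm

### 5.1 Monotone conditions cannot be sharp

The two extreme splits are incomparable, already for quadratic constraints and bounds.

**Example 4.** Let $\mathcal F$ consist of all proper subsets of $[m]$. For the problem of Theorem 4.1, the method that keeps all the bounds, which is the split used by ALGENCAN, can converge to the global maximizer. Penalizing any nonempty set of bounds forces convergence to the global minimizer. With $\mathcal F=\{[m]\}$ the roles are reversed.

Consider a condition on a constraint system, a feasible point $\bar x$ and a split $S$. Call it *sufficient* if, whenever it holds, $\bar x$ is a KKT point for every $C^1$ objective for which it is a limit point of a run with split $S$. Call it *monotone* if it is preserved when $S$ is enlarged. Lower-CRSC and Lower-CCP are sufficient and monotone.

**Corollary 5.1.** *For every $m\ge1$ there is a quadratic system with $m$ bounds such that $2^m-1$ of the $2^m$ splits have only KKT limit points, for all $C^1$ objectives, while every monotone sufficient condition fails at the origin for all $2^m$ splits. In particular, no monotone condition is both necessary and sufficient.*

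*Proof.* Take the first system of Example 4. A monotone condition that held at the origin for some $S\subseteq[m]$ would hold for $[m]$. By item 3 of Theorem 4.1, it would not be sufficient. □

### 5.2 The cost of choosing the split

Call a split *convergent* if runs exist and all of them converge to a global minimizer.

**Corollary 5.2.** *For the problems (4), given by $(m,A,d)$, deciding whether the split $[m]$ is convergent is coNP-complete, and deciding whether some split is convergent is $\Sigma_2^p$-complete. Hence the latter question is $\Sigma_2^p$-hard for problems with a linear objective, bounds and rational quadratic constraints, even when Abadie's condition holds at all feasible points.*

*Proof.* The coefficients of (4) can be computed from $(m,A,d)$ in polynomial time. By Propositions 4.1 and 4.2, a split is convergent exactly when it is not blocked. This gives membership in the two classes.

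For hardness, apply (13) to a circuit $\Gamma(u,v)$ with $u\in\{0,1\}^m$, listing $u$ first. The split encoded by $u$ is convergent if and only if $\Gamma(u,v)=0$ for all $v$. Deciding this for $u=0$ is coNP-hard. Deciding whether it holds for some $u$ is $\Sigma_2^p$-hard [13]. □

**Remark 2.** These are worst-case results. The instances are degenerate at the origin, and their coefficients are tuned to the scaling of the penalty in Algorithm 1. Item 3 of Theorem 4.1 asserts that a failing run exists, not that all runs fail. The results therefore do not conflict with the numerical advantages of constrained subproblems reported in the literature, for instance in [2].

## 6 Conclusions

For analytic problems with boxes or manifolds, Lower-CCP gives the same KKT guarantee for all splits, provided that $\varepsilon_k=o(\rho_k^{-1/2})$ when active inequalities are kept. In particular, Theorem 2.1 can give a guarantee that full penalization lacks only if the constraints are not analytic or the lower-level constraints violate the error bound. Examples 2 and 3 show that both cases occur.

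Beyond Lower-CCP, convergence for some splits of the bounds implies nothing about convergence for the others, even with quadratic constraints and Abadie's condition. A condition that characterizes the KKT property of limit points must therefore give up the monotonicity of Lower-CRSC and Lower-CCP.

We have considered only primal limit points, not boundedness of the multipliers. It also remains open which families of convergent splits can occur if convergence is required for every positive scaling of the constraints.
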